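# What Corroboration Buys in Proactive Memory Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

An assistant's store often holds several records of one fact, with nothing to show that they belong together. We ask how much a gate that must rarely interrupt can recall by reading records jointly. For arbitrary joint densities of up to $m$ records per fact, each stored with a fixed probability below one, we determine the best hit rate at every store size $N$ and false-alarm rate, up to a polylogarithmic factor. It lies between constant multiples of $R$ and $R\,(\ell/\ln(1+\ell))^{m-1}$, where $R$ is the value of a ROC curve over groups of records and $\ell=\ln(e/R)$. Both ends are attained. We then sum over the life of a growing store. Infinitely many expected hits can be had for finitely many expected false alarms exactly when an explicit number $\Xi$ is infinite. With one record per fact, this means that the chi-square divergence is infinite. With Gaussian scores, repetition leaves the decay exponent of recall unchanged but can make lifetime recall infinite. With records that are uninformative on their own, recall can decay as an arbitrarily small power of $N$.

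## 1 Introduction

Two remarks can matter when neither does alone. A user mentions in March that a friend is allergic to nuts, and in June that the same friend is coming to stay. A request for a dessert recipe should bring back both, although it resembles neither closely.

Chen and Wang [2] showed that an assistant which decides for itself when to speak pays a price of scale: at a fixed false-alarm rate, its hit rate falls as the store grows. With independent memories, one of them relevant, they bound every gate through the chi-square divergence of a single comparison. They also report that storing a fact three times barely helps a gate that uses the best score.

We ask what repetition is worth to the best possible gate. Such a gate must work out which records belong together, and a large store offers about $N^k$ accidental groups of size $k$. Irrelevant facts are repeated too, so the posterior probability that a record is relevant is a sum over all ways of dividing the store into facts. We show that this global inference can be replaced by counting small groups, and we find the exact order of the worst-case loss.

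There are three contributions.

- **Hit rate.** A ROC curve over groups gives the best hit rate up to a polylogarithmic factor, however small that rate is (Theorem 1). The factor cannot be improved (Proposition 2).
- **Lifetime.** One number decides whether a finite budget of false alarms buys finitely or infinitely many hits (Theorem 4). To our knowledge this is new even for one record per fact. In that case it explains the regime $\chi^2=\infty$, where the bound of [2] is silent.
- **Exponents.** We compute the optimal decay of recall for jointly informative records, for Gaussian scores, and for records with many independent features (§5).

## 2 Related work

**Proactive memory.** Gates, hits and false alarms are taken from [2]. That paper bounds the best-score gate above and below by the single-comparison ROC curve, and identifies the optimal gate for independent memories. Theorem 1 extends this description to several dependent records per fact and to all gates.

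**Identification and matching.** Mutual information limits the size of a database in which a noisy record can be identified [14], and related quantities govern the alignment of two databases [4]. Wang and Hu [13] show that planted matching across several views is governed by shared information, a minimum over partitions that originates in secret-key agreement [1, 3]. The partition formula for the point at which recovery fails belongs to that work, and we do not claim it. Our subject is the rate at which recall vanishes beyond that point under a false-alarm constraint. For one record per fact, the exponent of Corollary 7 has the form found by Dueck and Körner [5] for coding above capacity.

**Expectation thresholds.** Kahn and Kalai [8] proposed that expected counts locate thresholds up to a logarithm, which was proved in [6, 12]. Lee, Pernice, Rajaraman and Zadik [11] use such counts to find the noise level at which a given fraction of a planted structure can be recovered. Theorem 1 is in the same spirit, but it estimates the success probability itself, multiplicatively, in clustered noise. Controlling a sum through its partial expectations is an idea of Kim and Vu [9]. Bounding its moments one factor at a time follows Janson, Oleszkiewicz and Ruciński [7].

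## 3 Proactive recall as testing groups

Fix a cue, an integer $m\ge1$ and $\rho\in(0,1)$. Records take values in a standard probability space $(\mathcal X,\nu)$, where $\nu$ is the law of one irrelevant record. A *fact* is an $m$-tuple of records. We assume:

- **(A1)** There is a Poisson number of irrelevant facts, with mean $N$. They are independent, with a symmetric density $q$ with respect to $\nu^m$.
- **(A2)** The relevant fact is independent of them and has a symmetric density $p$.
- **(A3)** Each record is stored independently with probability $\rho$. The gate sees the stored records in random order, without their fact labels.

Records with different roles are covered by writing the role into the record and symmetrising.

Let $S$ be the stored irrelevant records and $F$ the stored relevant ones. Records with equal values count as distinct. A *gate* is any measurable, possibly randomised rule that stays silent or brings up one record. Its *false-alarm rate* is the probability that it speaks on the null store $S$. Its *hit rate* is the probability that it brings up a record of $F$ on the positive store $S\cup F$. For $\alpha\in(0,1]$, let $\mathrm{Hit}^*_N(\alpha)$ be the supremum of the hit rate over gates with false-alarm rate at most $\alpha$.

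**The group ROC curve.** A *group* is a non-empty set of at most $m$ records. Sums and maxima over $B$ range over groups, and an empty maximum is $0$. A *group test* $\varphi$ gives each group a value in $[0,1]$ that depends on that group alone. Define

$$R_N(\alpha)=\sup\Big\{\mathbb E\max_{B\subseteq F}\varphi(B)\ :\ \mathbb E\sum_{B\subseteq S}\varphi(B)\le\alpha\Big\}.$$

We call the two expectations the *gain* and the *cost* of $\varphi$. For $m=1$ and $\rho=1$, this is the optimal single-comparison ROC curve at false-positive rate $\alpha/N$.

**Group scores.** For a group $B$, let $p(B)$ and $q(B)$ be the marginal densities, so that $q=1$ on single records. Write $(m)_k=m!/(m-k)!$ and set

$$v(B)=\rho^{|B|}(m)_{|B|}\,p(B),\qquad u(B)=N\rho^{|B|}(m)_{|B|}\,q(B),$$

$$z(B)=\sum_{\mathcal P}\prod_{I\in\mathcal P}u(I),\qquad g(B)=\frac{v(B)}{z(B)},$$

where $\mathcal P$ ranges over the partitions of $B$. The score $g$ compares how often $B$ occurs in the relevant fact with how often it occurs in a null store, whether from one fact or from several. Put $\Gamma(U)=\max_{B\subseteq U}g(B)$ and $\Gamma=\Gamma(F)$.

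Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $m$ and $\rho$.

## 4 Theory: the value of corroboration

Let $\psi(x)=\big(x/\ln(1+x)\big)^{m-1}$.

**Theorem 1 (Sandwich for every gate).** *For all $p$, $q$, $N>0$ and $\alpha\in(0,1]$, with $R=R_N(\alpha)$,*

$$3^{-m-2}R\ \le\ \mathrm{Hit}^*_N(\alpha)\ \le\ C\,R\,\psi\big(\ln(e/R)\big).$$

*In particular, if $R_N(\alpha)=N^{-\kappa+o(1)}$, then $\mathrm{Hit}^*_N(\alpha)=N^{-\kappa+o(1)}$.*

A gate can beat the group ROC curve by adding up many weak groups that share a record. The theorem limits what this can gain, and the next result shows that the limit is reached. All proofs are in Appendix A.

**Proposition 2 (Sharpness).** *Fix $m\ge2$ and $\rho,\alpha\in(0,1)$.*

1. *There is a sequence of models $(\nu,p,q,N)$ with $R\to0$ and $\mathrm{Hit}^*_N(\alpha)\ge c_\alpha R\,\psi(\ln(e/R))$, where $c_\alpha>0$ depends only on $m,\rho,\alpha$.*
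2. *If $p=q$ and $N\ge1/(\rho m)$, then $\mathrm{Hit}^*_N(\alpha)\le mR$.*

*Moreover, the upper bound of Theorem 1 fails for $\rho=1$, already with $m=2$.*

### 4.1 A corroboration gate

The lower bound is attained by a gate that looks only at groups.

> **Algorithm 1. Corroboration gate, one decision.**
> **Input:** a store, a threshold $t>0$ and a silence weight $y>0$.
> 1. List the groups $B$ with $g(B)\ge t$, and let $\Sigma$ be the sum of their scores.
> 2. With probability $y/(y+\Sigma)$, stay silent.
> 3. Otherwise draw a listed group with probability proportional to its score, and bring up one of its records.

**Proposition 3.** *Let $\pi=\mathbb P(\Gamma\ge t)$. Algorithm 1 has false-alarm rate at most $2^m\pi/y$ and hit rate at least $\pi t/(y+2^m\pi+3^mt)$.*

### 4.2 Recall over a lifetime

Define the *reach* of the relevant fact, and its mean, by

$$\Lambda=\max_{B\subseteq F}\lambda(B),\qquad \lambda(B)=\min_{\mathcal P}\Big(\frac{p(B)}{\prod_{I\in\mathcal P}q(I)}\Big)^{1/|\mathcal P|},\qquad \Xi=\mathbb E\Lambda .$$

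A ratio with zero denominator is infinite. The reach does not depend on $N$. Up to constants, it is the store size at which the best relevant group stops standing out against its accidental explanations.

Suppose a gate is used at each size $N=1,2,\dots$, with false-alarm rate $\alpha_N$ and hit rate $\mathrm{Hit}_N$. Let $A=\sum_N\alpha_N$ and $H=\sum_N\mathrm{Hit}_N$. If each turn is positive with a fixed probability, these are proportional to the expected lifetime numbers of false alarms and hits.

**Theorem 4 (Lifetime).**

1. *Every sequence of gates satisfies*
$$\mathrm{Hit}_N\le C\Big(\sqrt{\alpha_N\Xi/N}+\Xi/N\Big),\qquad H\le C\big(\sqrt{A\,\Xi}+\Xi\big).$$
2. *Among sequences with $\alpha_N\le\mathrm{Hit}_N$ for every $N$, the supremum of $H$ lies between $c\,\Xi-1$ and $C\,\Xi$.*
3. *A sequence with $A<\infty$ and $H=\infty$ exists if and only if $\Xi=\infty$. In that case $A$ can be made arbitrarily small.*

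The second bound in part 1 does not follow by summing the first, which would leave a divergent harmonic series.

For $m=1$ we have $\Xi=\rho(1+\chi^2)$. The divergence used in [2] therefore counts, up to constants, the reminders an assistant can ever give while keeping its false-alarm rate below its hit rate.

For general $m$, the partition into single records gives $\lambda(B)\le p(B)^{1/|B|}$. Equality holds when $q\equiv1$ and $p(B)\ge1$. Writing $p_k$ for the $k$-record marginal, we obtain

$$\int p_k^{\,1+1/k}\,d\nu^k<\infty\ \text{ for all }k\le m\quad\Longrightarrow\quad\Xi<\infty, \tag{1}$$

and the converse holds when $q\equiv1$. A group of $k$ records is thus measured by the Rényi divergence of order $1+1/k$.

## 5 Three models

In this section $\alpha\in(0,1)$ is fixed, and asymptotic constants may depend on $\alpha$ and on the model.

**Example 5 (Uninformative on their own).** Let $m=2$, let $\nu$ be uniform on $[0,1)$, and let $q\equiv1$. For $\kappa\in(0,1)$ and a cue $x_0$, put

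$$p(x_1,x_2)=f(x_0+x_1+x_2\bmod1),\qquad f(w)=\tfrac\kappa2\,w^{\kappa/2-1}.$$

A relevant record has the same law as an irrelevant one, so $\chi^2=0$. A judge restricted to the top $K$ records under any single-record score, with ties broken at random, hits with probability at most $2K/N$. Nevertheless $\mathrm{Hit}^*_N(\alpha)=N^{-\kappa+o(1)}$, and $\Xi=\infty$ exactly when $\kappa\le2/3$.

**Example 6 (Binormal scores).** Let $\nu=\mathcal N(0,1)$. Let the relevant scores be jointly Gaussian, with marginals $\mathcal N(d,s^2)$, $s\ge1$, and common correlation $r\in[0,1)$. For every $m$, $r$ and $q$,

$$\mathrm{Hit}^*_N(\alpha)=N^{-1/s^2+o(1)}.$$

This is the exponent that [2] obtains for the best-score gate with one relevant memory, so no gate improves it through repetition. Lifetime recall does change. If $q\equiv1$, then

$$\Xi=\infty\iff s^2\ge\min\Big\{2,\ \frac{m+1}{1+(m-1)r}\Big\}.$$

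For the last model, let $P$ and $Q$ be symmetric, strictly positive laws on $\mathcal Y^m$, with $\mathcal Y$ finite. Write $P_k$ and $Q_k$ for their $k$-coordinate marginals. For a partition $\mathcal P$ of $\{1,\dots,k\}$, let $Q_{\mathcal P}$ be the law under which the blocks $I$ are independent with laws $Q_{|I|}$.

**Corollary 7 (Decay beyond capacity).** *Let records have $n$ features, with relevant law $P^{\otimes n}$ and irrelevant law $Q^{\otimes n}$. If $N=e^{n\tau}$ with $\tau>0$, then $\ln\mathrm{Hit}^*_N(\alpha)=-n\mathcal E(\tau)+O(\ln n)$, where*

$$\mathcal E(\tau)=\min_{1\le k\le m}\ \min_{W}\Big\{\mathrm{KL}(W\|P_k)+\max_{\mathcal P}\big(|\mathcal P|\tau-\mathrm{KL}(W\|Q_{\mathcal P})\big)_+\Big\}$$

*and $W$ ranges over laws on $\mathcal Y^k$.*

The exponent is zero exactly when $\tau\le\max_k\min_{\mathcal P}\mathrm{KL}(P_k\|Q_{\mathcal P})/|\mathcal P|$, a threshold of the shared-information type [1, 13].

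## 6 Design implications

1. **Score groups before shortlisting.** A shortlist built from single-record scores can lose a power of $N$, however good the judge that reads it (Example 5).
2. **Allow for irrelevant repetition.** Agreement between records is evidence only after dividing by $z$, which counts the agreement produced by irrelevant facts.
3. **Expect little from clustering the whole store.** In this model it improves on Algorithm 1 by at most a polylogarithmic factor.

## 7 Limitations

The results are theoretical, and the gates are assumed to know $p$ and $q$. Algorithm 1 examines on the order of $N^m$ groups. The constants are not optimised, and they deteriorate as $m$ grows or $\rho$ approaches $1$.

The model has one relevant fact and no time stamps. The density assumption excludes verbatim copies of continuously distributed records. Theorem 4 concerns expected totals for gates that see only the current cue and store.

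## Appendix A. Proofs

We use the multivariate Mecke equation [10, Thm. 4.4]. For a Poisson process $\eta$ with finite intensity measure $\mu$, and measurable $f\ge0$,

$$\mathbb E\sum_{\xi_1,\dots,\xi_j\in\eta\ \mathrm{distinct}}f(\xi_1,\dots,\xi_j;\eta)=\int\mathbb E f\Big(\xi_1,\dots,\xi_j;\eta+\sum_i\delta_{\xi_i}\Big)\,d\mu^j .$$

Here the points of $\eta$ are the irrelevant facts, each marked by which of its records are stored.

Set $g=0$ on sets of more than $m$ records and on the null set where $z=\infty$. Sorting ordered $k$-tuples of records by which entries share a fact gives, for symmetric $f\ge0$ and $k\le m$,

$$\mathbb E\sum_{B\subseteq S,\,|B|=k}f(B)=\frac1{k!}\int fz\,d\nu^k,\qquad \mathbb E\sum_{B\subseteq F,\,|B|=k}f(B)=\frac1{k!}\int fv\,d\nu^k. \tag{2}$$

Since $z(B)\ge(N\rho m)^{|B|}>0$, it follows that

$$\mathbb E\sum_{B\subseteq S}g(B)f(B)=\mathbb E\sum_{B\subseteq F}f(B). \tag{3}$$

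**Lemma 8 (Extensions).** *For a fixed group $T$ and $k\ge0$,*

$$\mathbb E\sum_{D\subseteq S,\,|D|=k}g(T\cup D)\le\binom{m-|T|}{k}g(T).$$

*Proof.* We may assume $1\le k\le m-|T|$. Keeping only the partitions that separate $T$ from $D$ gives $z(T\cup D)\ge z(T)z(D)$. By (2), the left side is at most

$$\frac1{k!\,z(T)}\int v(T\cup D)\,d\nu^k(D)=\rho^k\binom{m-|T|}{k}g(T).\qquad\square$$

**Lemma 9 (Insertion).** *Let $\omega=(1-\rho)^{m^2}$. For every non-negative function $f$ of a store and a group in it,*

$$\mathbb E\big[f(S\cup F,F)\,\mathbf 1\{F\ne\emptyset\}\big]\le\omega^{-1}\,\mathbb E\sum_{B\subseteq S}g(B)f(S,B).$$

*Proof.* The facts with exactly $k$ stored records form a Poisson process of $k$-tuples with intensity $(1-\rho)^{m-k}u\,d\nu^k/k!$. These processes are independent for $k=1,\dots,m$. Hence, on stores of $n$ records, the law of $S$ is $\mathbb P(S=\emptyset)\,h\,d\nu^n/n!$, where

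$$h(U)=\sum_{\mathcal P}\prod_{I\in\mathcal P}(1-\rho)^{m-|I|}u(I)$$

and $\mathcal P$ ranges over the partitions of $U$ into groups. On sets of $k$ records, the law of $F$ is $(1-\rho)^{m-k}v\,d\nu^k/k!$. Multiplying the two laws and collecting terms by total size bounds the left side by

$$\mathbb P(S=\emptyset)\sum_n\frac1{n!}\int\sum_{B\subseteq U}f(U,B)\,v(B)\,h(U\setminus B)\,d\nu^n(U).$$

Now $h(U)\ge h(B)h(U\setminus B)$. Also $h(B)\ge\omega z(B)$, because a partition of $B$ has at most $m$ blocks. Therefore $v(B)h(U\setminus B)\le\omega^{-1}g(B)h(U)$, which proves the claim. $\square$

For $t>0$ and $x\in U$, define the total weak evidence for $x$ by

$$G(x,U)=\sum_{B\subseteq U,\ x\in B}g(B)\,\mathbf 1\{\Gamma(B)\le t\}.$$

**Lemma 10 (Moments).** *Let $C_m=em(2m^2)^{m-1}$. For every fixed group $T_0$, every $x\in T_0$ and every integer $a\ge1$,*

$$\mathbb E\,G(x,T_0\cup S)^a\le\big(C_m\,t\,\psi(a)\big)^a.$$

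*Proof.* Let $M_a(n)$ be the supremum of $\mathbb E\,G(x,U\cup S)^a$ over fixed sets $U$ of at most $mn$ records and over $x\in U$. Then $M_0(n)=1$.

Expand one factor of $G^a$ as a sum over $B=T\cup D$, with $x\in T\subseteq U$, $D\subseteq S$ and $|D|=k$. Three observations bound the result.

- Since $|T|\le m-k$ and $x\in T$, there are at most $(mn)^{m-1-k}$ choices of $T$.
- The set $D$ meets at most $k$ facts. The Mecke equation replaces $S$, in the other $a-1$ factors, by the records of these facts together with an independent copy of $S$. The expectation of those factors is then at most $M_{a-1}(n+k)$.
- The expanded term vanishes unless $g(T)\le t$. By Lemma 8, its expected sum over $D$ is at most $\binom{m-1}{k}t$.

Consequently

$$M_a(n)\le t\,m^{m-1}\sum_{k=0}^{m-1}\binom{m-1}{k}\,n^{m-1-k}\,M_{a-1}(n+k).$$

Iterate from $n=1$, and put $J=a(m-1)$. Along a sequence $k_1,\dots,k_a$ with sum $K$, the argument $n$ never exceeds $1+K$, and its exponents add up to $J-K$. Thus

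$$M_a(1)\le\big((2m)^{m-1}t\big)^a\max_{0\le K\le J}(1+K)^{J-K}.$$

This settles $m=1$. For $m\ge2$, let $\theta=\ln(1+J)$. The inequalities $w^J\le(J/(e\theta))^Je^{\theta w}$ and $(1+K)^K\ge K!$ give

$$(1+K)^{J-K}\le\Big(\frac J{e\theta}\Big)^J(1+J)\,\frac{(1+J)^K}{K!}\le e(1+J)\Big(\frac J\theta\Big)^J.$$

Finally, $e(1+J)\le(em)^a$ and $J/\theta\le ma/\ln(1+a)$. $\square$

**Lemma 11 (Hits on weak facts).** *Let $\mathcal A$ be a measurable family of groups on which $\Gamma(B)\le t$. For all $b>0$ and integers $a\ge1$, a gate with false-alarm rate at most $\alpha$ satisfies*

$$\mathbb P(\mathrm{hit},\,F\in\mathcal A)\le\frac{b\alpha}\omega+m\,\mathbb P(F\in\mathcal A)\Big(\frac{C_mt\,\psi(a)}b\Big)^a.$$

*Proof.* Let $w_x(U)$ be the probability that the gate brings up $x$ on the store $U$. Apply Lemma 9 to

$$f(U,B)=\mathbf 1\{B\in\mathcal A\}\sum_{x\in B}w_x(U)\,\mathbf 1\{G(x,U)\le b\}.$$

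Exchanging the sums over $B$ and $x$ shows that hits on a record with $G\le b$ contribute at most

$$\omega^{-1}\,\mathbb E\sum_{x\in S}w_x(S)\,G(x,S)\,\mathbf 1\{G(x,S)\le b\}\le b\alpha/\omega.$$

Any other hit requires $G(x,F\cup S)>b$ for one of the at most $m$ records $x\in F$. Condition on $F$, and apply Markov's inequality with Lemma 10. $\square$

**Lemma 12 (Balanced threshold).** *There is $t>0$ with $\mathbb P(\Gamma>t)\le\alpha t\le\mathbb P(\Gamma\ge t)$. Every such $t$ satisfies $2^{-m}\alpha t\le R_N(\alpha)\le2\alpha t$.*

*Proof.* Take $t=\sup\{s>0:\mathbb P(\Gamma\ge s)\ge\alpha s\}$. It is at most $1/\alpha$, and it is positive because $\Gamma>0$ almost surely on $\{F\ne\emptyset\}$. Limits from the left and right give the two inequalities.

By (3), a test of cost at most $\alpha$ has gain at most

$$\mathbb P(\Gamma>t)+\mathbb E\sum_{B\subseteq F}\varphi(B)\mathbf 1\{g(B)\le t\}\le2\alpha t.$$

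Conversely, let $\pi=\mathbb P(\Gamma\ge t)$. Equation (3) gives

$$\mathbb E\sum_{B\subseteq S}g(B)\mathbf 1\{g(B)\ge t\}\le2^m\pi. \tag{4}$$

The test $\varphi=\frac{\alpha t}{2^m\pi}\mathbf 1\{g\ge t\}$ therefore has cost at most $\alpha$, and its gain is $2^{-m}\alpha t$. $\square$

*Proof of Proposition 3.* On a null store the gate speaks with probability at most $\mathbb E\Sigma/y$, and (4) applies.

On a positive store, sort the listed groups by their intersection $T$ with $F$. Use (4) for $T=\emptyset$ and Lemma 8 otherwise:

$$\mathbb E[\Sigma\mid F]\le2^m\pi+\sum_{\emptyset\ne T\subseteq F}2^{m-|T|}g(T)\le2^m\pi+3^m\Gamma.$$

If $\Gamma\ge t$, the best group inside $F$ is drawn with probability $\Gamma/(y+\Sigma)$, and drawing it gives a hit. By Jensen's inequality, the hit probability given $F$ is at least $\Gamma/(y+2^m\pi+3^m\Gamma)$. This expression increases in $\Gamma$, so we may replace $\Gamma$ by $t$ and multiply by $\pi$. $\square$

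*Proof of Theorem 1.* Take $t$ and $\pi$ from Lemma 12.

For the lower bound, run Algorithm 1 with $y=2^m\pi/\alpha$. Its false-alarm rate is at most $\alpha$. Since $t\le\pi/\alpha$, we have $y+2^m\pi+3^mt\le3^{m+1}\pi/\alpha$. The hit rate is therefore at least $3^{-m-1}\alpha t\ge3^{-m-2}R$.

For the upper bound, let $\ell=\ln(e/R)\ge1$. Apply Lemma 11 with $\mathcal A=\{B:\Gamma(B)\le t\}$, $a=\lceil\ell\rceil$ and $b=eC_mt\,\psi(a)$. Adding $\mathbb P(\Gamma>t)$ gives

$$\mathrm{Hit}^*_N(\alpha)\le\alpha t+e\,\omega^{-1}C_m\,\psi(a)\,\alpha t+me^{-a}.$$

The claim follows from $\alpha t\le2^mR$, $e^{-a}\le R$, $\psi(a)\le2^{m-1}\psi(\ell)$ and $\psi(\ell)\ge1$. $\square$

*Proof of Proposition 2.* (1) For a large integer $n$, put $\zeta=(e\cdot n!)^{-m}$ and $K=\lfloor\alpha/\zeta\rfloor\ge2$. Let $\mathcal X$ consist of a table with $K$ rows and $m$ columns, and one extra point. For large $N$, give each cell $\nu$-mass $1/(N\rho m)$ and give the extra point the rest. Let $q\equiv1$. The relevant fact consists of the $m$ cells of a uniformly chosen row, in random order.

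A group $B\subseteq F$ of size $k$ has $v(B)=\rho^k(N\rho m)^k/K$. Hence $g(B)\le\rho^k/K$, with equality for $k=1$. So $\Gamma=\rho/K$ whenever $F\ne\emptyset$, and Lemma 12 with $t=\rho/K$ gives $R\asymp1/K\asymp\zeta$, uniformly in $N$. It follows that $\ln(e/R)\sim mn\ln n$ and $\psi(\ln(e/R))\asymp n^{m-1}$.

Call a row *full* if each of its cells holds exactly $n$ records. Let the gate speak when exactly one row is full, and bring up a uniformly chosen record of that row. As $N\to\infty$ with $n$ fixed, the null cell counts converge to independent Poisson variables of mean $1$. The false-alarm rate tends to $K\zeta(1-\zeta)^{K-1}<\alpha$.

On a positive store, consider the event that all $m$ relevant records are stored, each cell of their row holds $n-1$ irrelevant records, and no other row is full. Its limiting probability is at least $\rho^mn^m\zeta(1-\alpha)$. On this event the gate hits with probability $1/n$. Choosing $N$ large enough for each $n$ gives a hit rate of at least $\frac12\rho^m(1-\alpha)n^{m-1}\zeta$, as required.

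(2) Let $p=q$, and let $\sigma_n$ be the probability that the gate speaks when there are $n$ facts. The facts are exchangeable, so the hit rate is

$$\sum_{n\ge1}e^{-N}\frac{N^{n-1}}{(n-1)!}\,\frac{\sigma_n}n=\frac1N\sum_{n\ge1}e^{-N}\frac{N^n}{n!}\,\sigma_n\le\frac\alpha N.$$

The test equal to $\alpha/(N\rho m)$ on single records, and to $0$ on larger groups, shows that $R\ge\alpha/(Nm)$.

For the last statement, let $\rho=1$, $m=2$ and $N\ge1$, with $\nu$ uniform on $M$ points. An irrelevant fact has two equal records, and the relevant fact has two independent ones. Then $g\le1/N$, so $R\le\alpha/N$ by (3). A gate that brings up a record whose value occurs only once never raises a false alarm. Its hit rate tends to $1$ as $M\to\infty$. Letting $N$ grow contradicts the upper bound for any constant $C$. $\square$

*Proof of Theorem 4.* For $|B|=k$,

$$g(B)=\frac{(m)_k\,p(B)}{\sum_{\mathcal P}N^{|\mathcal P|}\prod_{I\in\mathcal P}(m)_{|I|}\,q(I)},\qquad (m)_k\le\prod_{I\in\mathcal P}(m)_{|I|}\le m^m.$$

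If $\lambda(B)\le N$, keeping only the partition that attains $\lambda(B)$ gives $g(B)\le\lambda(B)/N$. If $\lambda(B)\ge N$, each of the at most $m^m$ partitions has $N^{|\mathcal P|}\prod_I q(I)\le p(B)N/\lambda(B)$. Hence, almost surely,

$$\Lambda\le N\ \Rightarrow\ \Gamma\le\Lambda/N,\qquad \Lambda\ge N\ \Rightarrow\ \Gamma\ge m^{-2m}\Lambda/N. \tag{5}$$

(1) Assume $\Xi<\infty$ and fix $\varepsilon\in(0,1]$. For each $j\ge0$, apply Lemma 11 to the event $2^{-j-1}<\Lambda/(\varepsilon N)\le2^{-j}$, with

$$t=\varepsilon2^{-j},\qquad b=\varepsilon2^{-j/2},\qquad a=4.$$

This is allowed by (5), and on this event $(t/b)^4\le4(\Lambda/(\varepsilon N))^2$. Almost surely, a hit requires $\Lambda>0$. Summing over $j$ and adding $\mathbb P(\Lambda>\varepsilon N)$ gives

$$\mathrm{Hit}_N\le C\varepsilon\alpha_N+C\,\mathbb E\min\Big\{1,\Big(\frac\Lambda{\varepsilon N}\Big)^2\Big\}. \tag{6}$$

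Since $\min\{1,w^2\}\le w$, the expectation is at most $\Xi/(\varepsilon N)$. The choice $\varepsilon=\min\{1,\sqrt{\Xi/(\alpha_NN)}\}$ gives the first bound.

Comparison with an integral gives $\sum_{N\ge1}\min\{1,(w/N)^2\}\le2w$. Summing (6) with a common $\varepsilon$ therefore yields $H\le C\varepsilon A+2C\Xi/\varepsilon$. For finite $A$, the choice $\varepsilon=\min\{1,\sqrt{\Xi/A}\}$ gives the second bound.

(2) Silence the gates after a finite horizon. Then $A\le H<\infty$, and part 1 implies $H\le C\Xi$ with a larger constant. Let the horizon grow.

For the lower bound, fix $\delta\in(0,1]$ and run Algorithm 1 at each size with $t=y=6^{m+1}/\delta$. Write $\pi_N=\mathbb P(\Gamma\ge t)$ at size $N$. Proposition 3 gives

$$\mathrm{Hit}_N\ge3^{-m-1}\pi_N,\qquad \alpha_N\le2^m\pi_N/t\le\delta\,\mathrm{Hit}_N.$$

By (5), $\pi_N\ge\mathbb P(\Lambda\ge m^{2m}tN)$. Thus $\sum_N\pi_N\ge\Xi/(m^{2m}t)-1$, and $H\ge c\,\delta\,\Xi-1$. Take $\delta=1$.

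(3) Necessity follows from part 1. If $\Xi=\infty$, the gates just constructed have a divergent sum of hit rates for every $\delta$. Divide the sizes into consecutive finite blocks, indexed by $i\ge i_0$. In block $i$ use $\delta=2^{-i}$, and end the block when its hit rates first add up to at least $1$. They then add up to at most $2$. Hence $H=\infty$ and $A\le\sum_{i\ge i_0}2^{1-i}$, which tends to $0$ as $i_0$ grows. $\square$

*Details of Example 5.* Single records have $g=1/N$, so they contribute a gain of at most $\alpha/N$. On pairs, $z=4N^2\rho^2+2N\rho^2$ is constant, and the cost constraint reads $\int\varphi\,d\nu^2\le2\alpha/z$. Since $f$ is decreasing, the Neyman–Pearson lemma gives the optimal gain $\rho^2(2\alpha/z)^{\kappa/2}$ for large $N$. Thus $R\asymp N^{-\kappa}$, and Theorem 1 applies.

By (1) and its converse, $\Xi=\infty$ exactly when $\int f^{3/2}=\infty$, that is, when $\kappa\le2/3$.

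A relevant record has a uniform rank among itself and the records of $S$. Moreover $|S|$ stochastically dominates a Poisson variable of mean $\rho N$. The record therefore enters the top $K$ with probability at most $K\,\mathbb E(1+|S|)^{-1}\le K/(\rho N)$. Multiply by $\mathbb E|F|=2\rho$. $\square$

*Details of Example 6.* Thresholding single scores at $\theta$, where $N\rho m\,\bar\Phi(\theta)=\alpha$, gives $R\ge\rho\,\bar\Phi((\theta-d)/s)=N^{-1/s^2+o(1)}$.

The covariance matrix of $k$ relevant scores has largest eigenvalue $e_k=s^2(1+(k-1)r)\le ks^2$. For $\beta>1$, the Gaussian integral $\int p_k^\beta\,d\nu^k$ is finite exactly when $e_k<\beta/(\beta-1)$.

By (2) and $z\ge(N\rho m)^k$, a test of cost at most $\alpha$ has $\int\varphi\,d\nu^k=O(N^{-k})$. For $0<\gamma<1/(ks^2)$, Hölder's inequality gives

$$\int\varphi\,p_k\,d\nu^k\le\Big(\int\varphi\,d\nu^k\Big)^\gamma\|p_k\|_{1/(1-\gamma)}=O(N^{-k\gamma}).$$

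Summing over $k$ gives $R\le N^{-1/s^2+o(1)}$, and Theorem 1 applies.

If $q\equiv1$, then (1) and its converse show that $\Xi=\infty$ exactly when $e_k\ge k+1$ for some $k\le m$. The ratio $(k+1)/(1+(k-1)r)$ is monotone in $k$, so only $k=1$ and $k=m$ need checking. $\square$

*Proof of Corollary 7.* Classify groups by their size $k$ and the joint empirical law $W$ of their features, up to reordering of the records. There are $n^{O(1)}$ classes. Under a product law $\mu^{\otimes n}$, the probability of empirical law $W$ is $\exp(-n\,\mathrm{KL}(W\|\mu)+O(\ln n))$. By (2), the expected numbers $V$ and $Z$ of groups of a given class in $F$ and in $S$ satisfy

$$\ln V=-n\,\mathrm{KL}(W\|P_k)+O(\ln n),\qquad \ln Z=n\max_{\mathcal P}\big(|\mathcal P|\tau-\mathrm{KL}(W\|Q_{\mathcal P})\big)+O(\ln n).$$

The score $g$ is constant on the class, and so equals $V/Z$. By (3), a test of cost at most $\alpha$ gains at most $V\min\{1,\alpha/Z\}$ on the class. The test equal to $\min\{1,\alpha/Z\}$ on the class and to $0$ elsewhere has cost at most $\alpha$, and it gains at least $2^{-m}$ times this amount. Hence $R$ equals the maximum of $V\min\{1,\alpha/Z\}$ over classes, up to a factor $n^{O(1)}$.

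Every law on $\mathcal Y^k$ is within $O(1/n)$ of an empirical law. Since $P$ and $Q$ are strictly positive, this approximation changes the divergences by $O(\ln n/n)$. Therefore $\ln R=-n\mathcal E(\tau)+O(\ln n)$. Finally $\psi(\ln(e/R))=n^{O(1)}$, and Theorem 1 completes the proof. $\square$
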